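# A Short Proof of the Arity Bound for Propositional Inclusion Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahmood and Virtema showed that a non-empty team satisfying a propositional inclusion logic formula $\varphi$ of arity $k$, if one exists, can be found in non-deterministic time $2^k\cdot\mathrm{poly}(|\varphi|)$. We derive this theorem from one short structural induction that treats lax and strict semantics together. We also give a short proof that satisfiability of disjunction-free formulas is in P.

## 1 Introduction

In team semantics a formula describes a set of assignments, called a team, in the way that an integrity constraint describes a database table. Propositional inclusion logic (PINC) is propositional logic together with Galliani's *inclusion atoms* [3]. The atom $\mathbf x\subseteq\mathbf y$ requires every value of the tuple $\mathbf x$ in the team to occur also as a value of $\mathbf y$.

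**Example 1.** The flights in Table 1 satisfy $\mathtt{To}\subseteq\mathtt{From}$. So do rows 1 and 2 on their own, but adding row 3 to them violates the atom. Rows 1, 2 and 4 behave better. They exhibit every value of $\mathtt{From}$, and so *every* set of rows containing them satisfies the atom.

| Row | From | To | $y_1y_2$ | $x_1x_2$ |
|---|---|---|---|---|
| 1 | Oslo | Rome | 00 | 01 |
| 2 | Rome | Oslo | 01 | 00 |
| 3 | Oslo | Bern | 00 | 10 |
| 4 | Bern | Rome | 10 | 01 |
| 5 | Rome | Bern | 01 | 10 |

*Table 1. A database and its encoding as a propositional team.*

The satisfiability problem (SAT) of PINC is EXP-complete [8]. Mahmood and Virtema [10] proved that it is paraNP-complete when parameterized by the arity $k$ of the atoms, which answered a question of Hella and Stumpf [9]. Their algorithm grows a team from one assignment. It alternates top-down and bottom-up passes over the syntax tree, repairing violated atoms until it reaches a fixed point. The analysis bounds the number of passes, verifies the fixed point, and uses a satisfying team to steer the guesses. Strict semantics is then handled by modifying the algorithm.

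We shrink a satisfying team instead, and do so in one step. At each occurrence of an atom $\mathbf x\subseteq\mathbf y$ we keep one assignment for each value of $\mathbf y$. Any of the remaining assignments may then be deleted (Lemma 4). The algorithm therefore only has to guess a small team and follow the truth definition. No iteration or fixed point is involved, and the same argument serves for both semantics. Table 2 lists the results of [10] that we reprove.

| Parameter or restriction | SAT for PINC | Proof |
|---|---|---|
| arity $k$ | non-deterministic time $2^k\cdot\mathrm{poly}$ | Theorem 5 |
| arity | paraNP-complete | Corollary 7 |
| formula treewidth | in paraNP | Corollary 8 |
| no disjunction | in P | Theorem 9 |

*Table 2. Overview. Each entry holds for lax and for strict semantics.*

Small subteams have been extracted in a similar way for other logics. Galliani [4, 5] does so for first-order logic with upwards closed atoms, and keeping one assignment per value appears in [5, Proposition 7]. Hella and Stumpf [9, Section 5] delete inessential team members to prove a succinctness bound for a non-emptiness operator. Closest to our argument, Anttila, Kontinen and Yang [1, Section 4] prove a small team property by induction and deduce that SAT for propositional logic with the non-emptiness atom is in NP.

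The inductions in [1, 4, 5] handle conjunction through convexity: a team lying between two satisfying teams is satisfying too. Example 1 shows that PINC is not convex. Our observation is that convexity is needed only above one well-chosen subteam, and that this weaker property can be built into the induction hypothesis. We do not use any result of these papers or of [10].

## 2 Preliminaries

**paraNP.** A *parameterized problem* is a set of pairs $(x,k)$, with $x$ a string and $k\in\mathbb N$. It lies in paraNP if a non-deterministic algorithm decides it within $f(k)\cdot|x|^{O(1)}$ steps for some computable $f$. Its *$\ell$-slice* is its restriction to $k=\ell$. Completeness refers to fpt-reductions, about which we need only the following standard fact.

**Proposition 2** ([2, Theorem 2.14]). *A problem in paraNP that has an NP-complete slice is paraNP-complete.*

**Propositional Inclusion Logic.** Fix a countably infinite set VAR of variables. The PINC-formulas are given by
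$$\varphi ::= x \mid \neg x \mid \mathbf x\subseteq\mathbf y \mid \varphi\wedge\varphi \mid \varphi\vee\varphi ,$$
where $\mathbf x$ and $\mathbf y$ are equally long tuples of variables, possibly with repetitions. We write $\mathrm{VAR}(\varphi)$ for the set of variables of $\varphi$. Formulas without inclusion atoms are called *classical*.

**Team Semantics.** A *team* is any set $T$ of assignments $\mathrm{VAR}\to\{0,1\}$. Put $T[\mathbf x]=\{t(\mathbf x)\mid t\in T\}$. Under *lax* semantics, a *split* of $T$ is a pair of teams $T_0,T_1$ with union $T$. Under *strict* semantics, the two teams must also be disjoint. Satisfaction is defined by these clauses:

- $T$ satisfies a literal iff every $t\in T$ makes it true.
- $T\models\mathbf x\subseteq\mathbf y$ iff $T[\mathbf x]\subseteq T[\mathbf y]$.
- $T\models\varphi_0\wedge\varphi_1$ iff $T\models\varphi_0$ and $T\models\varphi_1$.
- $T\models\varphi_0\vee\varphi_1$ iff $T_0\models\varphi_0$ and $T_1\models\varphi_1$ for some split $T_0,T_1$ of $T$.

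A formula is *satisfiable* if a non-empty team satisfies it. A classical formula holds in a team exactly when it is true under each member. Unless we say otherwise, everything below applies to both semantics.

## 3 Representation of Teams and Formulas

**Finite Teams.** For a finite set $V\subseteq\mathrm{VAR}$, a *team over $V$* is one whose members are $0$ outside $V$. It is stored as a strictly increasing list of bit strings of length $|V|$. Under strict semantics, teams over $\mathrm{VAR}(\varphi)$ do not always suffice, so our algorithm will use a few spare variables.

**Example 3.** Let $\theta$ be a classical formula saying that exactly one of $a,b,c$ is true, and consider
$$u\wedge\theta\wedge(u\subseteq a)\wedge(u\subseteq b)\wedge\big((\neg b\wedge u\subseteq c)\vee(\neg a\wedge u\subseteq c)\big).$$
In a non-empty satisfying team both parts of the split are non-empty, so both contain an assignment with $uabc=1001$. A strict split of this kind is possible, but only if a fifth variable distinguishes these two assignments.

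**Parameterizations.** The *arity* of $\varphi$ is the largest length $|\mathbf y|$ among its atoms $\mathbf x\subseteq\mathbf y$, or $0$ if it has none. The *formula treewidth* is the treewidth of the Gaifman graph associated with $\varphi$ in [10]. Of this graph we use only that distinct variables occurring in a common inclusion atom are adjacent.

## 4 Complexity of Inclusion Logic

We first prove a general statement about subteams.

**Lemma 4.** *Let $\varphi$ have $m$ occurrences of inclusion atoms, each of arity at most $k$, and let $T\models\varphi$. Then there is a set $C\subseteq T$ with $|C|\le m2^k$ such that $S\models\varphi$ whenever $C\subseteq S\subseteq T$.*

*Proof.* We use induction on $\varphi$. For a literal, take $C=\emptyset$.

For an atom $\mathbf x\subseteq\mathbf y$, let $C$ contain one member of $T$ for each of the at most $2^k$ values in $T[\mathbf y]$. If $C\subseteq S\subseteq T$, then
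$$S[\mathbf x]\subseteq T[\mathbf x]\subseteq T[\mathbf y]=C[\mathbf y]\subseteq S[\mathbf y].$$

For $\varphi_0\wedge\varphi_1$ or $\varphi_0\vee\varphi_1$, the truth definition provides teams $T_0\models\varphi_0$ and $T_1\models\varphi_1$. They both equal $T$ in the first case and form a split of $T$ in the second. Take $C_i\subseteq T_i$ from the induction hypothesis and put $C=C_0\cup C_1$, so that $|C|\le m2^k$. If $C\subseteq S\subseteq T$, then $C_i\subseteq S\cap T_i\subseteq T_i$, and hence $S\cap T_i\models\varphi_i$. The two teams $S\cap T_i$ both equal $S$ in the first case and form a split of $S$ in the second. Thus $S\models\varphi$. ∎

The main theorem now follows by guessing and checking.

**Theorem 5** (Mahmood and Virtema [10]). *For lax and for strict semantics, there are a polynomial $p$ and a non-deterministic algorithm $\mathbb A$ with the following behaviour on each PINC-formula $\varphi$ of arity $k$. Every run takes $O(2^k\cdot p(|\varphi|))$ steps, every accepting run outputs a non-empty team satisfying $\varphi$, and an accepting run exists if and only if $\varphi$ is satisfiable.*

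*Proof.* Let $\varphi$ have $m$ occurrences of inclusion atoms, and put $N=m2^k+1$. Let $V$ consist of $\mathrm{VAR}(\varphi)$ and $\lceil\log_2N\rceil$ spare variables. The algorithm has three steps.

1. Guess a non-empty team $S$ over $V$ with at most $N$ members.
2. Pass $S$ once down the syntax tree. At a conjunction, hand the current team to both children. At a disjunction, guess a split of it.
3. Accept and output $S$ if each leaf is satisfied by the team it received. Otherwise reject.

Steps 2 and 3 are the truth definition, so they can accept exactly when $S\models\varphi$.

Suppose that $T\models\varphi$ and $t\in T$. With $C$ from Lemma 4, the team $C\cup\{t\}$ satisfies $\varphi$ and has between $1$ and $N$ members. Number these from $0$, write each member's number into its spare variables, and set the variables outside $V$ to $0$. The members stay distinct and keep their values on $\mathrm{VAR}(\varphi)$, so the same splits still witness $\varphi$. The resulting team can be guessed in Step 1.

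For the running time, note that $m,k\le|\varphi|$, so $\log N$ and $|V|$ are $O(|\varphi|)$. At each of the at most $|\varphi|$ nodes, $\mathbb A$ copies, splits or scans a list of at most $N$ strings. At an inclusion atom it sorts the $\mathbf x$-values and the $\mathbf y$-values and compares the two lists in one scan. Each node thus costs $O(N\log 2N)$ operations on strings of length $O(|\varphi|)$. The total is $N\cdot|\varphi|^{O(1)}=2^k\cdot|\varphi|^{O(1)}$. ∎

If teams are required to have domain exactly $\mathrm{VAR}(\varphi)$, the same proof works with the spare variables and the numbering left out.

**Example 6.** The bound $m2^k+1$ is nearly attained, by a variant of the construction in [9, Section 5]. For $m,k\geq1$, take $k$-tuples $\mathbf x^1,\mathbf y^1,\dots,\mathbf x^m,\mathbf y^m$ made of $2mk$ distinct variables, and read their values as numbers modulo $2^k$. A classical formula $\theta$ of size polynomial in $m$ and $k$ says that $\mathbf x^i=\mathbf y^i+1$ for all $i$ and that at most one $\mathbf y^i$ is non-zero. The team of all models of $\theta$ satisfies
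$$\theta\wedge\bigwedge_{i=1}^m(\mathbf x^i\subseteq\mathbf y^i).$$
In any non-empty satisfying team $T$, each $T[\mathbf y^i]$ is closed under adding $1$ and so contains all $2^k$ values. No assignment makes two tuples $\mathbf y^i$ non-zero, and therefore $|T|\ge m(2^k-1)$.

**Corollary 7.** *A satisfiable PINC-formula of arity $k$ with $m$ occurrences of inclusion atoms holds in a non-empty team of size at most $m2^k+1$. Moreover, SAT for PINC parameterized by arity is paraNP-complete.*

*Proof.* The proof of Theorem 5 gives the size bound and membership in paraNP. The $0$-slice is in NP and includes classical satisfiability as a special case, so Proposition 2 applies. ∎

**Corollary 8.** *With formula treewidth as the parameter, SAT for PINC belongs to paraNP.*

*Proof.* The proofs of Lemma 4 and Theorem 5 use $k$ only through the bounds $|T[\mathbf y]|\le2^k$ and $k\le|\varphi|$. They therefore remain valid when $k$ is the largest number of distinct variables in an inclusion atom. These variables form a clique, and a graph of treewidth $w$ has no clique with more than $w+1$ vertices. Hence $k\le w+1$. ∎

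We turn to the second technical theorem of [10], on formulas without disjunction. The original proof propagates truth values through the atoms and analyses three ways in which a conflict can arise. Propagating equalities avoids the case analysis. The rule we use, that $xz\subseteq yy$ forces $x=z$, is familiar from axiomatizations of inclusion dependencies [11, 7, 6].

**Theorem 9.** *Satisfiability of PINC-formulas without disjunction is decidable in deterministic polynomial time.*

*Proof.* Such a formula $\varphi$ is a conjunction of literals and inclusion atoms. Extend every assignment by $s(0)=0$ and $s(1)=1$, and append the symbols $0,1$ to both sides of every inclusion atom. This does not change the meaning of the atom. Let $\approx$ be the least equivalence relation on $\mathrm{VAR}(\varphi)\cup\{0,1\}$ such that

- (a) $x\approx1$ for each conjunct $x$, and $x\approx0$ for each conjunct $\neg x$;
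- (b) $y_i\approx y_j$ implies $x_i\approx x_j$, for each conjunct $\mathbf x\subseteq\mathbf y$ and all positions $i,j$.

It can be computed in polynomial time by merging classes while a condition is violated. We show that $\varphi$ is satisfiable if and only if $0\not\approx1$.

Let $T\models\varphi$ with $T\neq\emptyset$. Relate $u$ and $v$ when $s(u)=s(v)$ for all $s\in T$. This equivalence relation satisfies (a) and (b), so it contains $\approx$. It separates $0$ from $1$, and hence $0\not\approx1$.

Conversely, suppose that $0\not\approx1$. Then the team $T$ of all assignments that are constant on each $\approx$-class is non-empty, and it satisfies the literals by (a). Given a conjunct $\mathbf x\subseteq\mathbf y$ and $s\in T$, give the class of each $y_i$ the value $s(x_i)$, and give all other classes the value $0$. This is well defined by (b). The appended positions ensure that the classes of $0$ and $1$ receive the values $0$ and $1$. We obtain $t\in T$ with $t(\mathbf y)=s(\mathbf x)$, so $T\models\varphi$. ∎

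**Example 10.** For $x\wedge\neg z\wedge(xz\subseteq yy)$ the rules give $1\approx x\approx z\approx0$, so the formula is unsatisfiable. Propagating truth values alone leaves $y$ unlabelled and finds no conflict. The procedure in [10] should thus be read as assuming that no right-hand side repeats a variable. Theorem 9 needs no such assumption.

## 5 Concluding Remarks

The arity bound for PINC rests on two facts. A true inclusion atom stays true in every subteam that retains the values of its right-hand side, and a split of a team restricts to a split of each subteam. Neither depends on whether splits may overlap, which is why one proof covers both semantics. By Example 6, the resulting bound on the team size cannot be lowered below $m(2^k-1)$.

Mahmood and Virtema also ask for the exact complexity of SAT for PINC when parameterized by formula treewidth or by the number of disjunctions. Our arguments do not settle these questions.
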